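# THE NUMBER OF LOCAL MAXIMA OF THE LIKELIHOOD FOR A UNIMODAL DENSITY

Claude

*Autonomous unpublished manuscript*

Wegman's maximum likelihood estimate of a unimodal density is found by sliding a modal interval of length ε along the line. We count the local maxima of the likelihood met on the way, when the true density is unimodal, has all moments, and falls from its mode like $|x|^p$. If $\varepsilon\to0$ and $n\varepsilon\to\infty$, the count is bounded in probability if and only if ε is of exact order $n^{-1/(2p+1)}$. It has a limit distribution when $n\varepsilon^{2p+1}$ has a positive finite limit, although its mean is then of order $\log n$. When ε is of order $n^{-\alpha}$ for any other $\alpha\in(0,1)$, the mean is found asymptotically. Minimizing the count over a dyadic grid selects an ε of order $n^{-1/(2p+1)}$ without knowledge of $p$.

**1. Introduction.** Maximum likelihood estimation of a unimodal density with known mode goes back to Grenander [5] and Robertson [9]. If the mode is free, the likelihood is unbounded. Wegman [12], [13] therefore required a modal interval of length at least ε; other remedies are given by Bickel and Fan [2] and Birgé [3]. Wegman's class is not convex, and his estimate is computed by comparing $2n$ positions of the interval. We ask how many local maxima the likelihood really has as a function of this position. We know of no earlier result beyond Wegman's reduction to $2n$ candidates.

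Throughout, the true density $f$ is unimodal and has finite moments of all orders. We place its mode at 0 and assume that, for some positive $f_0$, θ and $p$,

$$f(x)=f_0\{1-\theta|x|^p+o(|x|^p)\}\qquad\text{as }x\to0. \tag{1.1}$$

The count turns out to be large both for long and for short intervals. For example, if $p=2$ and $\varepsilon=n^{-\alpha}$, it is $n^{1-5\alpha+o_P(1)}$ for $0<\alpha\le1/5$ and $n^{(5\alpha-1)/4+o_P(1)}$ for $1/5\le\alpha<1$. It stays bounded in probability only at $\alpha=1/5$, where bias and variance are balanced. Even this is a borderline event. It holds because planar Brownian motion does not hit points, and the mean count still diverges.

The closest results known to us concern other problems. Reeds [8] found the limit law of the number of local maxima of the Cauchy location likelihood. Silverman [10] showed that the number of modes of a normal kernel estimate is monotone in the bandwidth, and the idea of reading a bandwidth from such a count is his. Mammen, Marron and Fisher [6] showed that, under regularity conditions, the mean number of those modes has a finite limit at bandwidths proportional to $n^{-1/5}$. Neither the monotonicity nor the finite mean carries over to the present problem.

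**2. A description of the local maxima.** Let $X_1,\dots,X_n$ be a sample from $f$, and let $N(J)$ be the number of observations in an interval $J$. Call $N(J)/|J|$ the *rate* of $J$. For real $L$ put $R=L+\varepsilon$. Let $\hat f_L$ be the maximum likelihood estimate among densities which are non-decreasing on $(-\infty,R]$ and non-increasing on $[L,\infty)$, and put

$$\ell(L)=\sum_i\log\hat f_L(X_i).$$

Wegman's estimate $\hat f_n$ is $\hat f_L$ at a global maximizer of ℓ.

DEFINITION. A *local maximum* is a compact interval, possibly a single point, on which ℓ is constant and immediately to both sides of which ℓ is strictly smaller. The number of local maxima is $M_n=M_n(\varepsilon)$.

We shall use Theorem 3.1 and Corollary 3.1 of [13] in the following form. Let $\lambda=\lambda(L)$ be the largest rate of a closed interval containing $[L,R]$, and let $[a,b]$ be the longest such interval with rate λ. Then $n\hat f_L=\lambda$ on $[a,b]$. On $(-\infty,a)$, $n\hat f_L$ is the slope of the greatest convex minorant of $N(-\infty,x)$, $x\le a$. On $(b,\infty)$ it is the slope of the least concave majorant of $N(-\infty,x]$, $x\ge b$. Thus the height of each step of $n\hat f_L$ is its rate, and steps end only at observations, at $L$ or at $R$. Define

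$$y_0(L)=\frac{N[L,R]}{\varepsilon},\qquad y_1(L)=\sup_{x<L}\frac{N[x,L)}{L-x},\qquad y_2(L)=\sup_{x>R}\frac{N(R,x]}{x-R}.$$

LEMMA 2.1. *The function ℓ is continuous. Its derivative is piecewise rational and, with finitely many exceptions,*

$$\ell'(L)=\min(y_2,\lambda)-\min(y_1,\lambda). \tag{2.1}$$

PROOF. Let $|L'-L|=\delta<\varepsilon$. Raising $\hat f_L$ to its maximum on $[L',L'+\varepsilon]$ adds at most $\delta/\varepsilon$ to its integral. Renormalizing gives $\ell(L')\ge\ell(L)-n\delta/\varepsilon$, so ℓ is continuous.

The steps are determined by finitely many comparisons of rational functions of $L$. Hence the line splits into finitely many pieces on which their pattern is fixed. A step of length $d$ holding $j$ observations contributes $j\log(j/nd)$ to ℓ, and the derivative of this in $d$ is minus the rate of the step. It follows that $\ell'(L)=n\hat f_L(R+)-n\hat f_L(L-)$. If $a=L$, then $n\hat f_L(L-)=y_1<\lambda$. If $a<L$, then $n\hat f_L(L-)=\lambda\le y_1$. The right end is treated in the same way. ∎

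Since $\lambda\ge y_0$, we obtain

$$\ell'>0\ \text{ if }\ y_1<\min(y_0,y_2),\qquad \ell'<0\ \text{ if }\ y_2<\min(y_0,y_1). \tag{2.2}$$

A local maximum lies between any point where $\ell'>0$ and any later point where $\ell'<0$.

Now let $[a,b]$ be any interval and λ its rate. Call it *dominant* if no interval containing it has a larger rate, that is, if

$$N[x,a)\le\lambda(a-x)\quad(x<a),\qquad N(b,x]\le\lambda(x-b)\quad(x>b). \tag{2.3}$$

Call it a *ridge* if, in addition, $a$ and $b$ are observations, $b-a=\varepsilon+s$ with $s>0$, and

$$N[a,x)\ge\lambda(x-a)\quad(a<x\le a+s),\qquad N(x,b]\ge\lambda(b-x)\quad(b-s\le x<b). \tag{2.4}$$

A ridge has $s\le\varepsilon$. Otherwise the two ranges in (2.4) would overlap, and both inequalities would be equalities throughout an interval free of observations, which is impossible.

LEMMA 2.2. *Fix ε. With probability one, if the sample range exceeds ε, the following hold.*

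(i) *The local maxima of positive length are exactly the intervals $[a,b-\varepsilon]$ for which $[a,b]$ is a ridge.*

(ii) *If $\{L\}$ is a local maximum, then $[L,R]$ is dominant and $L$ or $R$ is an observation.*

PROOF. With probability one, every ridge satisfies (2.3) and (2.4) strictly. Indeed, equality would impose a linear relation on three observations, or give $b-a$ one of finitely many values.

For a ridge, $\hat f_L$ has modal interval $[a,b]$ for every $L\in[a,b-\varepsilon]$, so ℓ is constant there. If $L$ is slightly larger than $b-\varepsilon$, strictness shows that the interval of largest rate is $[a,R]$ and that $y_2<\lambda(L)<y_1$. Thus $\ell'<0$. Similarly $\ell'>0$ just to the left of $a$. So each ridge gives a local maximum.

Conversely, let $L$ belong to a local maximum $H$, and let $[a,b]$ be the modal interval of $\hat f_L$. The density $\hat f_L$ is admissible at every $L'\in[a,b-\varepsilon]$, so $\ell(L')\ge\ell(L)$ there. Hence $[a,b-\varepsilon]\subset H$. By strict concavity of the logarithm, $\hat f_{L'}$ and $\hat f_L$ then agree at the observations, so $\lambda(L')=\lambda(L)$. Taking $L'=a$ and $L'=b-\varepsilon$ gives (2.3) and (2.4).

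Suppose $H$ has positive length. Let $L$ range over an open subinterval on which the pattern of steps is fixed and neither $L$ nor $R$ is an observation. If $a=L$ or $b=R$, then (2.1) gives $y_1=y_2$ on this subinterval. But there $y_1$ decreases and $y_2$ increases, each strictly unless it is zero. Both are therefore zero, contrary to the assumption on the range. Hence $a<L$ and $b>R$, these points are observations, and $[a,b]$ is a ridge.

Suppose $H=\{L\}$. Then $[a,b]=[L,R]$ and $y_1,y_2<\lambda$. If neither end were an observation, $\ell'=y_2-y_1$ would be non-decreasing near $L$, which is impossible at a strict maximum. ∎

If the range is at most ε, then (2.1) gives $M_n=1$. Thus $M_n\le2n$ with probability one.

**3. A lower bound.** Let $F(J)$ be the probability of $J$, and $\bar f(J)=F(J)/|J|$. The letters $c$ and $C$ denote positive constants which may change from line to line. Put

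$$\gamma=nf_0\theta^2\varepsilon^{2p+1},\qquad \Gamma=\max(\gamma,\gamma^{-1/(2p)}),$$

$$k=n\varepsilon,\qquad \Lambda=\min(k,\varepsilon^{-2p}),\qquad \sigma=\Lambda^{-1/(2p)},\qquad w=\Lambda/n .$$

The local maxima will be found within a distance of order σ from the mode, in nearly independent cells with lengths of order $w$. Note that $\sigma/w\asymp\Gamma$. We first record a standard comparison.

LEMMA 3.1. *Let $P$ be the law of $m$, or of $m-2$, independent points with density $g$. Let $P^*$ be the law of a Poisson process with intensity $mg$. Let the event $E$ depend only on the points in a set $U$, and put $q=\int_Ug$. If $q\le3/4$, then $P(E)\le CP^*(E)$. If $q=O(m^{-\eta})$ for some $\eta\in(0,1)$, then, uniformly in $E$ and for every $r$,*

$$P(E)=(1+o(1))P^*(E)+O(m^{-r}).$$

PROOF. Let $m'$ be the number of points, and let $\pi_\mu$ denote the Poisson probabilities with mean μ. On $U$, the density of $P$ with respect to $P^*$ is $\pi_{m(1-q)}(m'-N(U))/\pi_m(m')$. By Stirling's formula this is bounded. In the second case it is $1+o(1)$ when $|N(U)-mq|\le m^{1/2-\eta/4}$, and Bernstein's inequality disposes of the other values. ∎

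THEOREM 3.1. *There are positive constants $c,C,k_0,\varepsilon_0$, depending only on $f$, such that*

$$P\{M_n(\varepsilon)<c\Gamma\}\le C/\Gamma\qquad\text{whenever } k_0/n\le\varepsilon\le\varepsilon_0 .$$

PROOF. We may assume that Γ is large. By the choice of $k_0$ and $\varepsilon_0$, we may also assume that Λ is large. For a level $y$ to be chosen, put

$$Q^-(x)=\sup_{z\le x}\{N[z,x)-y(x-z)\},\qquad Q^+(x)=\sup_{z\ge x}\{N(x,z]-y(z-x)\}.$$

Then $Q^-(L)=0$ means $y_1(L)\le y$, and $Q^+(R)=0$ means $y_2(L)\le y$. Let $g$ be the polygon through $(0,0)$, $(1,-10)$, $(4,20)$ and $(5,10)$. For a cell with left end $t_j$, let

$$V_j(u)=\Lambda^{-1/2}\{N[t_j,t_j+uw)-yuw\}.$$

*Case 1: γ is small.* Here $\Lambda=k$ and $w=\varepsilon$. Take $y=nf_0(1+\Lambda^{-1/2})$. Fill $[-\sigma,\sigma]$ with consecutive cells $[t_j,r_j]$ of length $5w$. Let $E_j$ be the event that $|V_j-g|<1$ on $[0,5]$ and

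$$Q^-(t_j)\le\Lambda^{1/2},\qquad Q^+(r_j)\le\Lambda^{1/2}. \tag{3.1}$$

On $E_j$, the path $V_j$, continued to negative $u$, stays above $-8$ up to $u=0.7$. It is below $-9$ at $u=1$ and has no downward jumps. So $Q^-(L)=0$ for a set of $L=t_j+uw$, $0.7\le u\le1$, of positive measure. For these $u$ we have $V_j(u)<V_j(u+1)<V_j(4)$. Hence, apart from finitely many points, $y_1\le y<\min(y_0,y_2)$, and $\ell'>0$ by (2.2).

In the same way, $Q^+(R)=0$ for a set of $R=t_j+uw$, $4\le u\le4.3$, of positive measure, and $\ell'(R-\varepsilon)<0$ on it. Thus the cell contains a local maximum.

*Case 2: γ is large.* Here $\Lambda=\varepsilon^{-2p}$. By (1.1) there are $\delta\in(0,1/2)$ and $0<c_1<c_2$ such that, for $|L+\varepsilon/2|\le\delta\varepsilon$,

$$\bar f[L,R]\ge f_0(1-c_1\varepsilon^p),\qquad \max\{f(L),f(R)\}\le f_0(1-c_2\varepsilon^p).$$

Take $y=nf_0\{1-\tfrac12(c_1+c_2)\varepsilon^p\}$. By Lemma 3.1 and Doob's inequality, $y_0>y$ for all these $L$, except with probability at most $Cn\varepsilon/(n\varepsilon^{p+1})^2\le C/\Gamma$.

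Fill this range of $L$ with consecutive cells $[t_j,t_j+3w]$. Put $r_j=t_j+3w+\varepsilon$ and

$$V_j'(u)=\Lambda^{-1/2}\{N(r_j-uw,r_j]-yuw\}.$$

Let $E_j$ be the event that (3.1) holds and that both $V_j$ and $V_j'$ are within 1 of $g$ on $[0,3]$. On $E_j$, $Q^-(L)$ vanishes on a set of positive measure in the first third of the cell and is positive on the last third. The same is true of $Q^+(L+\varepsilon)$ with the two thirds exchanged. If $y_0>y$, then (2.2) again gives a local maximum in the cell.

In both cases the number of cells is of order Γ. It remains to show that a fixed proportion of the $E_j$ occur, except with probability $C/\Gamma$. Observe that

$$nf\le y(1-c\Lambda^{-1/2})\quad\text{on the half-lines involved in (3.1).} \tag{3.2}$$

Fix $U=[-x_0,x_0]$ with $F(U)\le3/4$. Since $nf(x)\le y-cn$ for $|x|\ge x_0/2$, the terms of $Q^\pm$ with $z\notin U$ have mean at most $-cn$. By the Dvoretzky–Kiefer–Wolfowitz inequality, deleting the observations outside $U$ changes none of the $E_j$, except with probability $Ce^{-cn}\le C/\Gamma$. By Lemma 3.1 we may now replace the sample by a Poisson process with intensity $nf$ on $U$.

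The means of $V_j$ and $V_j'$ have uniformly bounded derivatives. Their centered parts converge to $f_0^{1/2}$ times Brownian motion as $\Lambda\to\infty$. Wiener measure has full support and the means form a relatively compact family. So each condition on $V_j$ or $V_j'$ has probability at least $c$.

Let ξ be a small constant multiple of $\Lambda^{-1/2}$. By (3.2),

$$\exp\{\xi(N[z,t_j)-y(t_j-z))+c(t_j-z)/w\}$$

is a supermartingale as $z$ decreases. This has two consequences. First, $Q^-(t_j)\le\Lambda^{1/2}$ with probability at least $c$. Second, restricting the supremum to $t_j-z\le mw$ alters it with probability at most $e^{-cm}$. The same holds for $Q^+(r_j)$.

The conditions making up $E_j$ concern disjoint sets, so $P^*(E_j)\ge c$. Restricting the suprema with $m=|i-j|-1$ makes $E_i$ and $E_j$ independent. Hence the covariance of their indicators is at most $Ce^{-c|i-j|}$, and Chebyshev's inequality completes the proof. ∎

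In particular, for fixed small ε, which is the setting of [13], $M_n$ is of exact order $n$ with probability tending to one.

**4. Asymptotic distribution.** In this section and the next, $\varepsilon\asymp n^{-\alpha}$ with $0<\alpha<1$. A quantity is *negligible* if it is $O(n^{-r})$ for every $r$. Let $\mathscr R$ be the event that $\max|X_i|\le k^{1/4}$ and that, for all intervals $J$,

$$|N(J)-nF(J)|\le(\log n)^2\{1+nF(J)\}^{1/2}. \tag{4.1}$$

Its complement has negligible probability. This follows from the moment assumption, and from Bernstein's inequality applied to the intervals between the quantiles of orders $i/n$.

For $0<a<b$,

$$\bar f[0,a]-\bar f[a,b]\ge a^{-1}\int_0^a\{f(x)-f(a)\}\,dx\ge c\min(a^p,a^{-1}), \tag{4.2}$$

by (1.1) and because the integral is non-decreasing in $a$. On the other hand, if $[a,b]$ is dominant, its rate is at least that of $[0,a)$. A dominant interval also contains an observation. So on $\mathscr R$, for large $n$, if $a\ge\varepsilon$ and $b-a\ge\varepsilon$, then $a^p\le C(\log n)^2k^{-1/2}$. The same argument applies to the left of 0. Hence on $\mathscr R$ every dominant interval with length in $[\varepsilon,2\varepsilon]$ has

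$$|a|\le\sigma'=3\varepsilon+(\log n)^{3/p}k^{-1/(2p)}. \tag{4.3}$$

Now suppose $\gamma\to\gamma_0\in(0,\infty)$. Put $\kappa=nf_0\varepsilon$ and

$$Y_n(t)=\kappa^{-1/2}\{N(-\infty,t\varepsilon]-N(-\infty,0]-\kappa t\}.$$

By (1.1) and the invariance principle for the local empirical process, $Y_n$ converges weakly, uniformly on compact sets, to

$$Y(t)=W(t)-\gamma_0^{1/2}\,t|t|^p/(p+1),$$

where $W$ is two-sided Brownian motion. Call $[a,b]$ a *ridge of $Y$* if $1<b-a\le2$ and the line through $(a,Y(a))$ and $(b,Y(b))$ lies weakly below $Y$ on $(-\infty,b-1]$ and weakly above $Y$ on $[a+1,\infty)$. Applied to $Y_n$, with the left limit taken at $a$, these inequalities are (2.3) and (2.4). The essential point is that they cannot hold for $Y$ with $b-a=1$.

LEMMA 4.1. *With probability one there are no real $t$ and $D$ such that*

$$Y(t-h)\ge Y(t)-Dh\quad\text{and}\quad Y(t+1+h)\le Y(t+1)+Dh\qquad\text{for all }0\le h\le1 .$$

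The lemma is a relative of the theorem of Dvoretzky, Erdős and Kakutani [4] on points of increase. We use two results of Lévy, both proved in [7]. Brownian motion minus its running minimum has the law of the absolute value of Brownian motion. Planar Brownian motion does not hit a given point at any positive time, with probability one.

PROOF OF 4.1. The drift is locally Lipschitz and can be absorbed into $D$, so we may take $Y=W$. By countability we may fix $D$ and $r$, and require $t=r+u$ with $0<u<1/2$. For $0\le v\le1/2$ put

$$B_1(v)=W(r+v)-W(r)-Dv,\qquad B_2(v)=W(r+\tfrac32)-W(r+\tfrac32-v)-Dv .$$

These processes are independent. The inequalities imply that $B_1$ is at its running minimum at time $u$, and that $B_2$ is at its running minimum at time $\frac12-u$. The Cameron–Martin theorem removes the drifts. It is therefore enough to exclude $W_1(u)=W_2(\frac12-u)=0$ for independent Brownian motions $W_1$ and $W_2$.

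On a compact subinterval of $(0,\frac12)$, the processes $W_2(\frac12-u)$ and $W_2(u)$ have equivalent laws. Indeed, each is a Brownian bridge given its end values, and these have a positive joint density. The result follows because $(W_1,W_2)$ does not hit the origin. ∎

THEOREM 4.1. *Let $\gamma\to\gamma_0\in(0,\infty)$. The number $M$ of ridges of $Y$ is finite with probability one, and $M_n$ converges to $M$ in distribution. With probability tending to one every local maximum has positive length. In that event the modal interval of $\hat f_n$ joins two observations and has length in $(\varepsilon,2\varepsilon]$.*

PROOF. We first remove the logarithm from (4.3). Consider the intervals $[a,b]$ with $j\varepsilon\le a\le(j+1)\varepsilon$ and length in $[\varepsilon,2\varepsilon]$, where $1\le j\le\sigma'/\varepsilon$. Let $D_j$ be the supremum of $|N(J)/(n|J|)-\bar f(J)|$ over these intervals and the corresponding intervals $[0,a)$. For the Poisson process, Doob's inequality bounds the $L_m$ norm of $D_j$ by $C_mk^{-1/2}$, for each $m$. By (4.2), if one of the $[a,b]$ is dominant, then $D_j\ge cj^pk^{-1/2}$. This has probability at most $C_mj^{-mp}$. Summing over $j$ and using Lemma 3.1 gives

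$$\lim_{T\to\infty}\limsup_n P\{\text{some dominant interval with length in }[\varepsilon,2\varepsilon]\text{ is not within }[-T\varepsilon,T\varepsilon]\}=0. \tag{4.4}$$

Next, $N(0,x]/F(0,x]$ is a reverse martingale in $x$, and $\bar f[0,x]$ is non-increasing. Doob's inequality, used on both sides of 0, shows that for each $D$

$$\lim_{S\to\infty}\limsup_nP\{\sup\nolimits_{|t|\ge S}Y_n(t)/t>-D\}=0. \tag{4.5}$$

Fix $T$ and $S\ge T+2$. A *truncated ridge* is defined like a ridge, except that it must lie in $[-T,T]$ and the inequalities are imposed only on $[-S,S]$. Let $M_n^{T,S}$ and $M^{T,S}$ count the truncated ridges of $Y_n$ and $Y$.

We claim that, with probability one, the inequalities for a truncated ridge of $Y$ are strict except at $a$ and $b$. Its line is the steepest chord between small intervals $J_1\ni a$ and $J_2\ni b$ with rational ends. A third contact interior to the ranges of the inequalities would make the minimum or maximum of $Y$ minus this line vanish on a further rational interval $J_3$, disjoint from the other two. Condition on the increments of $Y$ between points of $J_1\cup J_2$, and on those within $J_3$. The height of $Y$ on $J_3$ relative to the line then has a non-degenerate normal law. So such a contact has probability zero.

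It follows that $a$ and $b$ are determined by the increments between points of $J_1\cup J_2$. The same conditioning then excludes contact at $b-1$, $a+1$ and $\pm S$, and the claim is proved. Also $a,b\ne\pm T$ with probability one, by the law of the iterated logarithm at $\pm T$.

By Skorokhod's representation we may assume that $Y_n\to Y$ uniformly on $[-S,S]$. The inequalities pass to limits, so Lemma 4.1 has three consequences. The truncated ridges of $Y$ form a compact set. Every limit point of truncated ridges of $Y_n$ belongs to that set. For large $n$, no interval of length exactly ε within $[-T\varepsilon,T\varepsilon]$ is dominant.

Let $[a,b]$ be a truncated ridge of $Y$, and fix $L\in(a,b-1)$. Any nearby truncated ridge, of $Y$ or of $Y_n$, must give the steepest chord from $[-S,L]$ to $[L+1,S]$. For $Y$ this chord is unique, by strictness. So the truncated ridges of $Y$ are isolated, and hence finite in number. For $Y_n$, the ends $a_n,b_n$ of a steepest chord converge to $a,b$. Eventually they correspond to observations, and the chord is then unique with probability one. It satisfies the required inequalities on $[-S,L]$ and $[L+1,S]$ by its definition. It eventually satisfies them on $[L,b_n-1]$ and $[a_n+1,L+1]$ by strictness and uniform convergence. Therefore $M_n^{T,S}=M^{T,S}$ for large $n$.

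By (4.4), Lemma 2.2 and the third consequence above, the probability of a one-point local maximum tends to zero. For fixed $T$, the lines of the truncated ridges have slopes and intercepts which are bounded in probability. So (4.4) and (4.5) give

$$\lim_{T\to\infty}\limsup_{S\to\infty}\limsup_nP\{M_n\ne M_n^{T,S}\}=0 .$$

In particular $M_n$ is bounded in probability. Since $Y(t)/t\to-\infty$ as $|t|\to\infty$, we have $M^{T,S}\to M$ as first $S$ and then $T$ tends to infinity. The theorem follows. ∎

Applying Theorems 3.1 and 4.1 along subsequences, we have

COROLLARY 4.1. *Let $\varepsilon\to0$ and $n\varepsilon\to\infty$. Then $M_n(\varepsilon)$ is bounded in probability if and only if $\varepsilon\asymp n^{-1/(2p+1)}$.*

**5. The expected number.** Let $Z$ be a standard normal variable, and define

$$\phi_1(t)=|t|^p-\int_t^{t+1}|x|^p\,dx,\qquad \phi_2(t)=|t+1|^p-\int_t^{t+1}|x|^p\,dx,\qquad A_p=\int\phi_1^+\phi_2^+\,dt,$$

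$$\mu_p=\min_{v\ge0}\frac{1+v^{p+1}}{(p+1)(1+v)},\qquad B_p=(1-\mu_p)^{-1/p}\,E|Z|^{2+1/p}.$$

Note that $\max(\phi_1,\phi_2)>0$ everywhere, and that both are positive only if $-1<t<0$.

We need two classical facts, for which see Takács [11]. The first is the ballot theorem. For $j$ independent uniform points on $[0,h]$,

$$P\{N[0,x]\le\lambda x\text{ for all }x\le h\}=(1-j/(\lambda h))^+. \tag{5.1}$$

The second is Borel's distribution. Let Π be a Poisson process of intensity ρ, and let β be the first $u$ with $1+\Pi(u)=u$. Then

$$P(\beta=j)=e^{-\rho j}(\rho j)^{j-1}/j!\,,\qquad j=1,2,\dots .$$

The defect $\zeta=P(\beta=\infty)$ solves $1-\zeta=e^{-\rho\zeta}$, so $\zeta\le2(\rho-1)^+$. Put $q_\rho(u)=P(\beta\ge u)$. For $\frac12\le\rho\le2$, Stirling's formula gives

$$q_\rho(u)\le C\{(1+u)^{-1/2}+|\rho-1|\},\qquad q_\rho(u)\le C(1+u)^{-1/2}e^{-u(1-\rho)^2/2}\ \text{ if }\rho\le1, \tag{5.2}$$

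$$q_\rho(u)\sim\{2/(\pi u)\}^{1/2}\qquad\text{as }u\to\infty\text{ and }u(1-\rho)^2\to0. \tag{5.3}$$

Let $|a|\le\sigma'$ and $b=a+\varepsilon+s$ with $0\le s\le\varepsilon$, and write $a=t\sigma$. Under $P_{a,b}$, let the sample consist of $a$, $b$ and $n-2$ independent observations. The event $\mathscr R$ still fails with negligible probability, and this remains true when these $n-2$ points are replaced by a Poisson process with intensity $nf$. Let $\mathscr O$ and $\mathscr I$ be the events (2.3) and (2.4), with $K=N[a,b]$ and $\lambda=K/(b-a)$. They are independent given $K$.

LEMMA 5.1. *For every $m$, uniformly in $a$ and $s$,*

$$P_{a,b}(\mathscr O)\le C_m\Lambda^{-1}(1+|t|)^{-m}. \tag{5.4}$$

*Let $s=o(\varepsilon)$ and $G_n=nf_0\int_{|a|\le\sigma'}P_{a,b}(\mathscr O)\,da$. Then $G_n\sim A_p\gamma$, $G_n\asymp1$ or $G_n\sim B_p\gamma^{-1/(2p)}$, according as α is less than, equal to or greater than $1/(2p+1)$.*

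PROOF. On $\mathscr R$ we have $\lambda/n\ge f_0-C(\log n)^3\sigma^p$. An interval from $a$ or $b$ to a point $x$ with $|x|>\sigma^{1/2}$ has rate at most $n(f_0-c\sigma^{p/2})$. So only the points in $[-\sigma^{1/2},\sigma^{1/2}]$ matter. By Lemma 3.1 we may pass to the Poisson process, at the cost of a factor $1+o(1)$ and a negligible term.

Thin the process on $[a-\varepsilon,a)$ and on $(b,b+\varepsilon]$ to homogeneous processes, each with intensity the infimum of $nf$ on its interval. Let $N_1$ and $N_2$ be the numbers of points retained. Condition on these numbers, on the discarded points and on the process elsewhere. By (5.1), the conditional probability of $\mathscr O$ is at most

$$\{1-N_1/(\lambda\varepsilon)\}^+\{1-N_2/(\lambda\varepsilon)\}^+ . \tag{5.5}$$

By (1.1), each factor has $L_4$ norm at most $C(1+|t|)^p\Lambda^{-1/2}$.

If $t\ge4$, then $\mathscr O$ also requires $N[0,a)/a\le\lambda$, an event which is determined by the conditioning. By (4.2), the mean of $N[0,a)/a-\lambda$ is at least $cnt^p\Lambda^{-1/2}$. Its centered $L_m$ norms are at most $C_mnk^{-1/2}$. So the probability of this event decreases faster than any power of $t$. The case $t\le-4$ is similar, and Hölder's inequality gives (5.4).

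Let $\alpha=1/(2p+1)$ and $|a|\le\varepsilon$. With probability at least $c$ we have $\lambda\ge nf_0(1+k^{-1/2})$. Given such a λ, each half of (2.3) has probability at least $1-nf_0/\lambda$. This is seen by raising the intensity to $nf_0$ and letting $h\to\infty$ in (5.1). Together with (5.4), this gives $G_n\asymp1$.

For other α, the ratio $\sigma/w$ grows as a power of $n$. Fix $t$ and put $h=(w\sigma)^{1/2}$. Within distance $h$ of $a$ we have $f=f(a)+o(\Lambda^{-1/2})$, and likewise at $b$. Also $(\log n)^2(nh)^{-1/2}=o(\Lambda^{-1/2})$. Put

$$z_1=\Lambda^{1/2}\{1-nf(a)/\lambda\},\qquad z_2=\Lambda^{1/2}\{1-nf(b)/\lambda\}.$$

Enclose the process near $a$ and $b$ between homogeneous processes and apply (5.1). Given λ, with $z_1$ and $z_2$ bounded, the inequalities (2.3) for $x$ within $h$ of $[a,b]$ then have probability

$$\Lambda^{-1}\{z_1^+z_2^++o(1)\}.$$

In the remaining inequalities, (4.1) allows each rate to be replaced by $n\{\bar f+o(\Lambda^{-1/2})\}$.

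Suppose $\alpha<1/(2p+1)$. Then $\sigma=\varepsilon$, and $z_i\to\theta\phi_i(t)$ on $\mathscr R$. If both limits are positive, then $a<0<b$, and the remaining inequalities hold by unimodality. So $\Lambda P_{a,b}(\mathscr O)\to\theta^2\phi_1^+\phi_2^+$.

Suppose $\alpha>1/(2p+1)$. Then $\varepsilon=o(\sigma)$, and $(z_1,z_2)$ converges in law to $f_0^{-1/2}(Z,Z)$. The largest $\bar f$ occurring in the remaining inequalities belongs to an interval which reaches across the mode. By (1.1) it is $f_0\{1-(\theta\mu_p|t|^p+o(1))\Lambda^{-1/2}\}$. The bound (5.5) supplies uniform integrability, and so

$$\Lambda P_{a,b}(\mathscr O)\to f_0^{-1}E[Z^2;\ Z>f_0^{1/2}\theta(1-\mu_p)|t|^p].$$

In both cases (5.4) permits integration over $t$, which gives the stated values. ∎

LEMMA 5.2. *Put $v=nf_0s$, and let $K$ satisfy (4.1) for $J=[a,b]$. Then, uniformly,*

$$P_{a,b}(\mathscr I\mid K)\le C(1+|t|)^{2p}(1+v)^{-1}e^{-cv/\Lambda}. \tag{5.6}$$

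*For each small $\eta>0$, $P_{a,b}(\mathscr I\mid K)\sim2/(\pi v)$, uniformly for bounded $t$ and $\log n\le v\le\Lambda n^{-\eta}$.*

PROOF. Given $K$, the $K-2$ interior points are independent with density $f/F[a,b]$. Retain (2.4) only on the two end zones of length $s'=\min(s,\delta\varepsilon)$, where δ is a small constant. Apply Lemma 3.1 with $m=K$, and multiply lengths by λ. The zones then carry independent Poisson processes with intensity

$$\rho(x)=f(x)/\bar f[a,b]=1+O((1+|t|)^p\Lambda^{-1/2}).$$

Each zone has length $u=\lambda s'\asymp v$. The condition on a zone is preserved when points are added. So its probability lies between the values of $q_\rho(u)$ at the infimum and the supremum of $\rho(x)$ on that zone.

If $\alpha\ge1/(2p+1)$, then $v\le C\Lambda$, and (5.6) follows from the first part of (5.2). Otherwise $t$ is bounded, by (4.3). Since $\max(\phi_1,\phi_2)$ is bounded away from zero on compact sets, for small δ one of the two zones has $\rho\le1-c\Lambda^{-1/2}$ throughout. Use the second part of (5.2) for that zone and the first part for the other. This gives (5.6).

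In the range of the last assertion, $s'=s$, $u\sim v$, and the zones have conditional probability $O(n^{-\eta})$. The assertion follows from (5.3) and the second part of Lemma 3.1. ∎

THEOREM 5.1. *Let $\varepsilon\asymp n^{-\alpha}$ with $0<\alpha<1$. Then*

$$EM_n\sim\frac{4p}{\pi}A_p\,\gamma\log(1/\varepsilon)\qquad\text{if }\alpha<1/(2p+1),$$

$$EM_n\asymp\log n\qquad\text{if }\alpha=1/(2p+1),$$

$$EM_n\sim\frac2\pi B_p\,\gamma^{-1/(2p)}\log(n\varepsilon)\qquad\text{if }\alpha>1/(2p+1).$$

PROOF. Since $M_n\le2n$, the complement of $\mathscr R$ contributes a negligible amount. We may therefore use Lemma 2.2 and impose (4.3).

Consider a dominant interval of length ε with an observation at one end. It stays dominant if any other observation is moved to its other end. So by (5.4) with $s=0$, the mean number of one-point local maxima is $O(n\sigma/\Lambda)=O(\Gamma)$.

The mean number of ridges satisfying (4.3) is

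$$n(n-1)\iint f(a)f(b)P_{a,b}(\mathscr O\cap\mathscr I)\,da\,ds\ \sim\ \int_0^{nf_0\varepsilon}\Big\{nf_0\int_{|a|\le\sigma'}E_{a,b}\big[1_{\mathscr O}\,P_{a,b}(\mathscr I\mid K)\big]\,da\Big\}\,dv .$$

By (5.4) and (5.6), the expression in braces is at most $C\Gamma(1+v)^{-1}e^{-cv/\Lambda}$, up to a negligible term. So the ranges $v<\log n$ and $v>\Lambda n^{-\eta}$ contribute at most $C\Gamma(\log\log n+\eta\log n)$.

Along any sequence of $v$ in the remaining range, $s=o(\varepsilon)$. The two lemmas and dominated convergence show that the expression in braces is then asymptotic to $2G_n/(\pi v)$. Integrate over $v$ and let $\eta\to0$. This multiplies the value of $G_n$ found in Lemma 5.1 by $(2/\pi)\log\Lambda$, which is the assertion. ∎

For example, $A_2=1/162$ and $\mu_2=1/4$. If $f$ is twice differentiable at its mode with $f''(0)<0$, and $\alpha<1/5$, then

$$EM_n\sim\frac{f''(0)^2}{81\pi f(0)}\;n\varepsilon^5\log(1/\varepsilon).$$

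Theorems 3.1 and 5.1, Markov's inequality and the bound $M_n\ge1$ give

COROLLARY 5.1. *If $\varepsilon\asymp n^{-\alpha}$ with $0<\alpha<1$, then in probability*

$$\frac{\log M_n}{\log n}\to\max\Big\{1-(2p+1)\alpha,\ \frac{(2p+1)\alpha-1}{2p}\Big\}.$$

**6. The choice of ε.** In [12] and [13] the length ε is fixed in advance. Corollary 4.1 suggests choosing the length for which the likelihood has the fewest local maxima. Let $\hat\varepsilon$ be any minimizer of $M_n(\varepsilon)$ among the numbers $2^{-j}$ in $[n^{-1}\log n,\ 1/\log n]$. This rule uses none of $f_0$, θ and $p$.

THEOREM 6.1. *Under the assumptions of Section 1, both $n^{1/(2p+1)}\hat\varepsilon$ and its reciprocal are bounded in probability. If $\hat f_n$ is computed with $\hat\varepsilon$, its modal interval lies within $O_P(n^{-1/(2p+1)})$ of the mode, and*

$$\max_x\hat f_n(x)=f_0+O_P(n^{-p/(2p+1)}).$$

PROOF. Let $\varepsilon^*$ be the grid point nearest to $n^{-1/(2p+1)}$. By Corollary 4.1, $M_n(\varepsilon^*)$ is bounded in probability. The values of Γ grow geometrically toward both ends of the grid. Hence Theorem 3.1 gives

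$$P\{M_n(\varepsilon)<cD\text{ for some grid point with }\Gamma\ge D\}\le C/D .$$

Since $M_n(\hat\varepsilon)\le M_n(\varepsilon^*)$, the value of Γ at $\hat\varepsilon$ is bounded in probability. This is the first assertion.

With probability as near one as we wish, $\hat\varepsilon$ is therefore one of a fixed number of the lengths $2^i\varepsilon^*$. So it suffices to treat each of these, and we may pass to a subsequence along which γ converges. By Lemma 2.2, the modal interval $[a\varepsilon,b\varepsilon]$ is dominant and has $1\le b-a\le2$. By (4.4), $a$ and $b$ are bounded in probability. Finally,

$$\max_x\hat f_n(x)-f_0=f_0\,\kappa^{-1/2}\,\frac{Y_n(b)-Y_n(a-)}{b-a}=O_P(\kappa^{-1/2}).\qquad∎$$

Thus the selected estimate is free of the peaking which led to the introduction of ε. The order $n^{-1/(2p+1)}$ is the minimax order for locating a mode of this kind; see Arias-Castro, Qiao and Zheng [1]. Theorem 6.1 is a statement about each fixed $f$, and we do not claim uniformity in $f$. We have also not found the constant in the middle case of Theorem 5.1, or a closed form for the law of $M$.
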